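\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\name}{\textsc{Mandoline}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\gt}{\widetilde{g}}
\newcommand{\Lt}{\mathcal{L}_t}
\newcommand{\Lg}{\mathcal{L}_g}
\newcommand{\Lbar}{\bar{\mathcal{L}}}
\newcommand{\Lo}{\mathcal{L}^{\circ}}
\newcommand{\Lhat}{\hat{\mathcal{L}}_g}
\newcommand{\Mhat}{\hat{M}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{\name{} Revisited: A Short Proof of a Corrected Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

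\begin{document}
\maketitle

\begin{abstract}
A model's accuracy on unlabeled target data can be estimated by reweighting labeled source data. \name{} (Chen et al., 2021) learns the weights from noisy binary slices, and its main theorem bounds the resulting error. That theorem is false as printed. Examples with one slice show that it omits a bias term, omits the sampling error of the target data, and misstates the limit of the largest weight. We make these three corrections and give a short proof of the result, for the same estimator and model, with smaller versions of both original bias terms and an explicit constant. When the target sample is at least half as large as the source sample, we recover the printed inequality for every instance on which it is true. The main observation is that the fitted weights match marginals, and that product distributions with close marginals are close. The only outside result used is Hoeffding's inequality.
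\end{abstract}

\section{Introduction}

An estimate of model performance under distribution shift cannot be checked without target labels, so its user must rely on an error guarantee. Chen et al.~\cite{mandoline} state such a guarantee for \name{}, a method that reweights validation data along user-written slices. Their Theorem~1 has one term for shift that the slices miss, one for inaccurate noise correction, and one for sampling.

Our aim is a simpler proof of this guarantee. We cannot prove it verbatim, because it is false (Section~\ref{sec:examples}). Three changes are needed.
\begin{enumerate}
\item Noisy slices leave a bias $\Gamma$ even when the noise model is exact. It is a conditional covariance, of a kind already known for proxy-weighted estimators~\cite{proxy}.
\item The target sample contributes an error of order $n_t^{-1/2}$.
\item The largest estimated weight converges, but its limit can exceed the stated one.
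\end{enumerate}
Theorem~\ref{thm:main} makes these changes and is otherwise at least as strong as the original.

The idea of the proof is to leave the fitted parameter alone and study the distribution it produces. In the model of~\cite{mandoline}, the slices fall into independent blocks of size one or two. The first-order condition for the weights says that they match the empirical target marginal on each block. The reweighted source and the target are both products over blocks, so approximate agreement of their marginals gives approximate agreement everywhere. This one deterministic estimate yields both the finite-sample bound and the limit of the weights.

\section{Background}

We recall the weighting method (Section~\ref{sec:iw}) and then the estimation task (Section~\ref{sec:problem}).\footnote{Appendix~\ref{app:related} discusses earlier work further. Numbered results of~\cite{mandoline} refer to its arXiv version.}

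\para{Notation.} The index $d\in\{s,t\}$ denotes the source or target domain, with density $p_d$ and expectation $\E_d$. On a finite set we write $\ip{\mu}{v}=\sum_z\mu(z)v(z)$, and $v\mu$ is the measure $z\mapsto v(z)\mu(z)$. For probability distributions,
\[
\TV(\mu,\nu)=\max_A|\mu(A)-\nu(A)|=\max_{0\le v\le1}|\ip{\mu-\nu}{v}|=\tfrac12\|\mu-\nu\|_1 .
\]

\subsection{Importance Weighting}\label{sec:iw}

Multiplying by the ratio $p_t/p_s$ turns source averages into target averages. Log-linear KLIEP~\cite{tsuboi} fits this ratio by a normalized exponential of a linear function of features. At the optimum, the weighted source sample and the target sample have the same feature means. This property is classical in raking and information projection~\cite{deming,csiszar}, and our analysis rests on it.

\subsection{Problem Formulation}\label{sec:problem}

Fix a model and let $\ell=\ell_\theta(X,Y)$ be its performance metric. We take $0\le\ell\le1$, the normalization used in the proof in~\cite{mandoline}. The law of $Y$ given $X$ is the same in both domains. The data are two independent i.i.d.\ samples: $n_s$ labeled source points, split into halves $\D_{s_1}$ and $\D_{s_2}$, and $n_t$ unlabeled target points $\D_t$. The quantity to estimate is $\Lt=\E_t[\ell]$.

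\section{The \name{} Framework}\label{sec:framework}

The model and estimator in this section are those of~\cite{mandoline}.

\subsection{Modeling Distribution Shift}

Four functions of $X$ describe the shift: the modeled attributes $g\in\{-1,1\}^k$, the unmodeled attributes $h$, the irrelevant attributes $a$, and the stable attributes $b$.

\begin{assumption}\label{a:shift}
(i) The tuple $(g,h,a,b)$ determines $X$. (ii) The domains share the law of $X$ given $(g,h,a)$. (iii) If $p_s(g)=0$, then $p_t(g)=0$. (iv) In both domains, $a\indep b\mid g,h$, and each of $Y$ and $\ell$ is independent of $a$ given $(g,h,b)$.
\end{assumption}

The supports of $a$ may be disjoint, so (iv) is read as in the proof of Proposition~1 of~\cite{mandoline}: the conditional laws that the two domains share do not involve $a$. Put
\[
w(z)=\frac{p_t(g=z)}{p_s(g=z)},\qquad M=\max_z w(z),\qquad \Lg=\E_s[w(g)\ell].
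\]
Throughout, $z$ is a value of $g$, and $p_d(z)$ means $p_d(g=z)$.

\subsection{Density Ratio Estimation Approach}

\para{Graphical Model.} The user observes slices $\gt=\gt(X)\in\{-1,1\}^k$ in place of $g$. For a known matching $E$ on $\{1,\dots,k\}$, and with separate parameters in each domain,
\begin{equation}\label{eq:model}
p_d(g,\gt)\propto\exp\Big(\sum_i\theta_ig_i+\sum_i\theta_{ii}g_i\gt_i+\sum_{(i,j)\in E}\theta_{ij}\gt_i\gt_j\Big).
\end{equation}
Call the edges and the unmatched vertices \emph{blocks}. Three properties can be read off from~\eqref{eq:model}:
\begin{itemize}
\item the variables $\gt_B$ for different blocks $B$ are independent;
\item $p_d(z\mid\gt)=\prod_ip_d(z_i\mid\gt_i)$;
\item each of $g$ and $\gt$ has full support.
\end{itemize}
We use nothing else about~\eqref{eq:model}. The same properties hold for perfect slices, $\gt=g$, which~\cite{mandoline} also allows.

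\para{Noise Correction.} The user approximates $p_d(z_i\mid\gt_i)$ by a conditional probability table $\sigma_d^i(z_i,\gt_i)$. Write $\sigma_d(z,\gt)=\prod_i\sigma_d^i(z_i,\gt_i)$ and define
\[
\bar p_d(z)=\E_d[\sigma_d(z,\gt)] .
\]
Let $\hat p_s(z)$ and $\hat p_t(z)$ be the corresponding sample averages over $\D_{s_1}$ and $\D_t$. By the first property, $\bar p_d$ is a product over blocks.

\para{Latent Variable KLIEP.} Let $\phi(z)$ list the monomials $z_i$ for $i\le k$ and $z_iz_j$ for $(i,j)\in E$. Up to an additive constant, the objective of \name{} is
\[
F(\delta)=\ip{\hat p_t}{\delta^\top\phi}-\log\ip{\hat p_s}{e^{\delta^\top\phi}} .
\]
Given a maximizer $\hat\delta$, the method sets
\begin{equation}\label{eq:estimator}
\hat w(z)=\frac{e^{\hat\delta^\top\phi(z)}}{\ip{\hat p_s}{e^{\hat\delta^\top\phi}}},\qquad
\Lhat=\frac{2}{n_s}\sum_{(x,y)\in\D_{s_2}}\ell_\theta(x,y)\sum_z\sigma_s(z,\gt(x))\,\hat w(z).
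\end{equation}
Let $\Mhat=\max_z\hat w(z)$. Since $\ip{\hat p_s}{\hat w}=1$, we have $\Mhat\ge1$.

Two degenerate cases need conventions. If some $\sigma_d^i$ has a zero row, then $F$ is monotone in the coefficient of $z_i$ and never determines $\hat\delta$. We exclude this case, so $\bar p_s$ and $\bar p_t$ are positive. A maximizer may also fail to exist for a particular sample~\cite{banzato}. Then we set $\Mhat=\infty$ and give $\Lhat$ any value. We will show that the probability of this event tends to zero.

\section{Theoretical Analysis}\label{sec:theory}

Define
\[
\Gamma=\E_s\big[\operatorname{Cov}_s(w(g),\ell\mid\gt)\big],\qquad
\bar m(z)=\frac{\E_s[\sigma_s(z,\gt)\,\ell]}{\bar p_s(z)}\in[0,1].
\]
By~\eqref{eq:estimator}, the mean of $\Lhat$ given $\D_{s_1}$ and $\D_t$ is $\Lo=\ip{\hat w\bar p_s}{\bar m}$. Its population counterpart is $\Lbar=\ip{\bar p_t}{\bar m}$. We follow the four-part split of~\cite{mandoline}, with $\Gamma$ made explicit:
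\begin{equation}\label{eq:split}
\Lt-\Lhat-\Gamma=
\underbrace{(\Lt-\Lg)}_{\text{unmodeled shift}}
+\underbrace{(\Lg-\Gamma-\Lbar)}_{\text{inexact tables}}
+\underbrace{(\Lbar-\Lo)}_{\text{fitting}}
+\underbrace{(\Lo-\Lhat)}_{\text{evaluation}} .
\end{equation}

The tables are exact for $i>k'$. For $i\le k'$, the relative error of every entry of $\sigma_d^i$ lies in $[\eta_d^{\min}(i),\eta_d^{\max}(i)]$, where $0\le\eta_d^{\min}(i)<1$. In particular,
\begin{equation}\label{eq:eta}
|\sigma_d^i(z_i,\gt_i)-p_d(z_i\mid\gt_i)|\le\eta_d^{\max}(i)\,p_d(z_i\mid\gt_i).
\end{equation}
Set $r=\prod_{i\le k'}\frac{1+\eta_t^{\max}(i)}{1-\eta_s^{\min}(i)}$. The two bias terms of~\cite{mandoline} are
\[
H=\sum_zp_t(z)\int|p_t(h\mid z)-p_s(h\mid z)|\,\mathrm dh,\qquad
S=rM\sum_{i\le k'}\Big(\frac{\eta_t^{\max}(i)}{1-\eta_t^{\min}(i)}+\frac{\eta_s^{\max}(i)}{1-\eta_s^{\min}(i)}\Big).
\]
(There $H$ is written as an integral in $x$, which we read as running over the values of $(g,h)$.) For $\varepsilon\in(0,1)$ let $\Lambda=\log(4/\varepsilon)$. Theorem~1 of~\cite{mandoline} asserts that $\Mhat\xrightarrow{p}rM$ as $n_s\wedge n_t\to\infty$, and that with probability at least $1-\varepsilon$,
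\begin{equation}\label{eq:printed}
|\Lt-\Lhat|\le H+S+\Mhat(c_{s,\ell}+1)\sqrt{\Lambda/n_s},\tag{$\ast$}
\end{equation}
for a constant $c_{s,\ell}$ that depends on the source distribution and the metric. We prove the following in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:framework}, let $c_k=(2k+1)\sqrt{k+2}$. With probability at least $1-\varepsilon$,
\[
|\Lt-\Lhat-\Gamma|\le\frac H2+\sum_{i\le k'}\Big(\frac{\eta_t^{\max}(i)}2+\eta_s^{\max}(i)\Big)
+\Mhat(c_k+1)\sqrt{\frac\Lambda{n_s}}+c_k\sqrt{\frac\Lambda{2n_t}} .
\]
As $n_s\wedge n_t\to\infty$, we have $\Mhat\xrightarrow{p}\bar M:=\max_z\bar p_t(z)/\bar p_s(z)$. If $k'=0$, then $\bar M=M$. If $\eta_s^{\max}(i)<1$ for all $i\le k'$, then $\bar M\le r_*M$, where $r_*=\prod_{i\le k'}\frac{1+\eta_t^{\max}(i)}{1-\eta_s^{\max}(i)}$.
\end{theorem}

\begin{corollary}\label{cor:printed}
Fix the two distributions, the metric and the tables. Suppose that either
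\begin{itemize}
\item[(a)] $\Gamma=0$, or
\item[(b)] for some constant and some $\varepsilon$, the guarantee~\eqref{eq:printed} is valid for all large $n_s=n_t$.
\end{itemize}
Then~\eqref{eq:printed} is valid with $c_{s,\ell}=2c_k$ for every $\varepsilon\in(0,1)$ and all sample sizes with $n_t\ge n_s/2$.
\end{corollary}

Two features of the bound deserve comment.
\begin{itemize}
\item The term for inexact tables has no factor $rM$ and no denominators that depend on $\eta$. It is at most $S$, because $r,M\ge1$.
\item The new bias $\Gamma$ vanishes for perfect slices, and more generally when $\ell\indep g\mid\gt$ in the source. Since $\Gamma=\E_s\big[(w(g)-w(\gt))(\ell-\E_s[\ell\mid\gt])\big]$, we always have $|\Gamma|\le M\,p_s(g\ne\gt)$.
\end{itemize}

\para{Comparison to the original proof.} The argument in~\cite{mandoline} has a change-of-measure proposition, five lemmas, and an informal proposition that appeals to a consistency result of~\cite{kim}. Its treatment of the tables partitions the sample space and controls four products of likelihood ratios by the log-sum inequality. We use one short lemma for each term of~\eqref{eq:split}, and the limit of $\Mhat$ follows from the last two. The original argument fails at least in its Lemma~3, where $|\E_s[(w-\hat w)\ell]|$ is bounded by a constant multiple of $\E_s[w-\hat w]$. The latter measures only normalization, and can vanish when the weights are wrong.

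\subsection{Synthetic Counterexamples}\label{sec:examples}

The following examples do not use Theorem~\ref{thm:main}. Take $k=1$ and $X=(g,b)$, where $g$ and $b$ are independent signs, and leave $h$ and $a$ empty. Let
\[
p_s(g=1)=\tfrac12,\qquad p_t(g=1)=\tfrac34,\qquad p_s(b=1)=p_t(b=1)=\tfrac34,\qquad\gt=gb .
\]
The model always predicts $1$, so its accuracy is $\ell=\mathbf 1\{Y=1\}$. Assumption~\ref{a:shift} holds, and so does~\eqref{eq:model} with $e^{2\theta_{11}}=3$. We have $H=0$, $w(1)=M=\frac32$, $w(-1)=\frac12$, $p_t(\gt=1)=\frac58$, and
\[
p_s(g=1\mid\gt=\pm1)=\tfrac34,\ \tfrac14,\qquad p_t(g=1\mid\gt=\pm1)=\tfrac9{10},\ \tfrac12 .
\]
In all three examples $\hat p_s\ge\frac14$ and $\hat p_t>0$, so the fit is $\hat w=\hat p_t/\hat p_s$ and $\Mhat\le4$. The first two use exact tables. There $S=0$, and the right side of~\eqref{eq:printed} tends to zero as $n_s\to\infty$, whatever the constant.

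\para{Residual Bias.} Let $Y=g$, so $\Lt=\frac34$. As both samples grow, $\hat w\to w$. The weight given to a point therefore tends to $\E_s[w(g)\mid\gt]$, which is $\frac54$ for $\gt=1$ and $\frac34$ for $\gt=-1$. By the law of large numbers,
\[
\Lhat\xrightarrow{p}\tfrac38\cdot\tfrac54+\tfrac18\cdot\tfrac34=\tfrac9{16}.
\]
The error tends to $\frac3{16}=\Gamma$, so the probability of~\eqref{eq:printed} tends to zero.

No other use of the slices avoids this. If instead $p(Y=1\mid X)=p_s(g=1\mid\gt)$, then the source law of $(\gt,\ell)$, the target law of $\gt$ and the tables are all unchanged, while $\Lt=\frac9{16}$. An estimator with only these inputs cannot be consistent in both cases.

\para{Target Sampling.} Let $Y=\gt$, so $\Gamma=0$ and $\Lt=\frac58$. Let $\pi$ be the fraction of target points with $\gt=1$. Then $\hat p_t(1)=\frac12+\frac25\pi$. With $\D_t$ fixed and $n_s\to\infty$,
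\[
\Lhat-\Lt\xrightarrow{p}\tfrac34\hat p_t(1)+\tfrac14\hat p_t(-1)-\tfrac58=\tfrac15\big(\pi-\tfrac58\big).
\]
For odd $n_t$ this is never zero, so~\eqref{eq:printed} fails again. By the central limit theorem, the missing error has order $n_t^{-1/2}$.

\para{Largest Weight.} Change $\sigma_s(1,1)$ and $\sigma_s(-1,1)$ to $\frac58$ and $\frac38$, and leave all other entries exact. Then $\eta_t^{\max}=\eta_s^{\min}=0$, so $rM=\frac32$. But $\bar p_s(1)=\frac7{16}$, so $\Mhat\xrightarrow{p}\frac{12}7>rM$. Lemma~5 of~\cite{mandoline} is stated with $r_*$ in place of $r$. That gives a valid upper bound but not the limit: here $\eta_s^{\max}=\frac12$ and $r_*M=3$.

\section{Conclusion}

The error bound for \name{} holds once a covariance term and a target sampling term are added and the limit of the largest weight is corrected. Marginal matching and the product structure of the model give a short proof. Accurate correction tables recover the density ratio of $g$, but they do not recover variation in performance that the observed slices hide.

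\appendix

\section{Notation Glossary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$p_d,\ \bar p_d,\ \hat p_d$ & True law of $g$; law implied by the tables; its sample version.\\
$M,\ \bar M,\ \Mhat$ & Maxima of $p_t/p_s$, of $\bar p_t/\bar p_s$, and of $\hat w$.\\
$\bar m(z)$ & Source mean of $\ell$ under weights proportional to $\sigma_s(z,\gt)$.\\
$\Lo,\ \Lbar$ & $\ip{\hat w\bar p_s}{\bar m}$ and $\ip{\bar p_t}{\bar m}$.\\
$\Gamma$ & Mean covariance of $w(g)$ and $\ell$ given $\gt$.\\
$H,\ S$ & The two bias terms in~\eqref{eq:printed}.\\
\bottomrule
\end{tabular}
\end{center}

\section{Theoretical Results}\label{app:proofs}

We use two standard facts. For product probability distributions on a finite set and $0\le v\le1$,
\begin{equation}\label{eq:product}
\big|\ip{\textstyle\bigotimes_j\mu_j-\bigotimes_j\nu_j}{v}\big|\le\sum_j\TV(\mu_j,\nu_j),
\end{equation}
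as one sees by replacing one factor at a time. Hoeffding's inequality~\cite{hoeffding} says that the average of $n$ i.i.d.\ variables in $[0,C]$ differs from its mean by more than $Cx$ with probability at most $2e^{-2nx^2}$, for every $x>0$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:hidden}
$|\Lt-\Lg|\le H/2$.
\end{lemma}
\begin{proof}
By Assumption~\ref{a:shift}, the domains share the law of $b$ given $(g,h)$ and the law of $\ell$ given $(g,h,b)$. Hence they share $\lambda(g,h)=\E[\ell\mid g,h]\in[0,1]$, and
\[
\Lt-\Lg=\sum_zp_t(z)\int\big(\lambda(z,h)-\tfrac12\big)\big(p_t(h\mid z)-p_s(h\mid z)\big)\,\mathrm dh .
\]
Now use $|\lambda-\frac12|\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:tables}
$|\Lg-\Gamma-\Lbar|\le\sum_{i\le k'}\big(\eta_t^{\max}(i)/2+\eta_s^{\max}(i)\big)$.
\end{lemma}
\begin{proof}
Replace the source tables one at a time. For each $z$ and $0\le j\le k'$, let
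\[
\kappa_j=\prod_{i\le j}\sigma_s^i(z_i,\gt_i)\prod_{i>j}p_s(z_i\mid\gt_i),\qquad m_j(z)=\frac{\E_s[\kappa_j\ell]}{\E_s[\kappa_j]}\in[0,1].
\]
The denominator is positive, because $\gt$ has full support and no factor vanishes identically. We have $m_{k'}=\bar m$ and $\Lg-\Gamma=\E_s\big[\E_s[w(g)\mid\gt]\,\ell\big]=\ip{p_t}{m_0}$. Since $\E_s[\kappa_j(\ell-m_j)]=0$, inequality~\eqref{eq:eta} gives
\[
|m_{j-1}-m_j|=\frac{\big|\E_s[(\kappa_{j-1}-\kappa_j)(\ell-m_j)]\big|}{\E_s[\kappa_{j-1}]}\le\eta_s^{\max}(j).
\]
Thus $|\ip{p_t}{m_0-\bar m}|\le\sum_{i\le k'}\eta_s^{\max}(i)$. For fixed $\gt$, the laws $p_t(\cdot\mid\gt)$ and $\sigma_t(\cdot,\gt)$ are products whose $i$th factors are within $\eta_t^{\max}(i)/2$ in total variation for $i\le k'$, and equal otherwise. Applying~\eqref{eq:product} and averaging over $\gt$ gives $|\ip{p_t-\bar p_t}{\bar m}|\le\sum_{i\le k'}\eta_t^{\max}(i)/2$. Add the two bounds.
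\end{proof}

A \emph{box} is a set $R=\prod_BR_B$ with $R_B\subseteq\{-1,1\}^B$ for each block $B$. A block has $4^{|B|}$ choices of $R_B$, because $|B|\in\{1,2\}$, so there are at most $4^k$ boxes. Let $D_d=\max_R|\hat p_d(R)-\bar p_d(R)|$.

\begin{lemma}\label{lem:fit}
If $\hat\delta$ maximizes $F$ and $0\le v\le1$, then $|\ip{\hat w\bar p_s-\bar p_t}{v}|\le(2k+1)(\Mhat D_s+D_t)$.
\end{lemma}
\begin{proof}
Write $\mu=\hat w\bar p_s$ and $\Delta=\Mhat D_s+D_t$. Let $A$ be an event that depends on only one block. Its indicator is a linear combination of $1$ and the entries of $\phi$. So $\nabla F(\hat\delta)=0$ and $\ip{\hat p_s}{\hat w}=1$ give
\[
\ip{\hat p_s}{\hat w\mathbf 1_A}=\hat p_t(A).
\]
The function $\hat w\mathbf 1_A/\Mhat$ has the form $\prod_Bv_B(z_B)$ with $0\le v_B\le1$. It is therefore an average of indicators of boxes, namely $\prod_B\{v_B>U_B\}$ for independent uniform $U_B\in[0,1]$. As $A$ is itself a box,
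\[
|\mu(A)-\bar p_t(A)|\le|\ip{\bar p_s-\hat p_s}{\hat w\mathbf 1_A}|+|\hat p_t(A)-\bar p_t(A)|\le\Delta .
\]
Taking $A$ to be the whole space shows that the total mass $Z$ of $\mu$ satisfies $|Z-1|\le\Delta$. Hence the probability distribution $\nu=\mu/Z$ has $\|\mu-\nu\|_1\le\Delta$, and each of its block marginals is within $2\Delta$ of that of $\bar p_t$ in total variation. Both $\nu$ and $\bar p_t$ are products over at most $k$ blocks. By~\eqref{eq:product}, $|\ip{\mu-\bar p_t}{v}|\le\Delta+2k\Delta$.
\end{proof}

\begin{lemma}\label{lem:sample}
With probability at least $1-\varepsilon$,
\[
D_s\le\sqrt{\frac{(k+2)\Lambda}{n_s}},\qquad D_t\le\sqrt{\frac{(k+2)\Lambda}{2n_t}},\qquad|\Lo-\Lhat|\le\Mhat\sqrt{\frac\Lambda{n_s}},
\]
the last bound being vacuous if no maximizer exists.
\end{lemma}
\begin{proof}
Each $\hat p_d(R)$ is an average of i.i.d.\ variables in $[0,1]$ with mean $\bar p_d(R)$. By Hoeffding's inequality and a union bound, each of the first two bounds fails with probability at most $2\cdot4^k(\varepsilon/4)^{k+2}\le\varepsilon/8$. Given $\D_{s_1}$ and $\D_t$, the estimate $\Lhat$ is an average of $n_s/2$ i.i.d.\ variables in $[0,\Mhat]$ with mean $\Lo$. So the third bound fails with probability at most $\varepsilon/2$.
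\end{proof}

\para{The error bound.} Lemma~\ref{lem:fit} with $v=\bar m$ and Lemma~\ref{lem:sample} show that, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:variance}
|\Lbar-\Lhat|\le\Mhat(c_k+1)\sqrt{\Lambda/n_s}+c_k\sqrt{\Lambda/(2n_t)} .
\end{equation}
Insert this and Lemmas~\ref{lem:hidden} and~\ref{lem:tables} into~\eqref{eq:split}.

\para{The limit of $\Mhat$.} By Lemma~\ref{lem:sample}, $D_s$ and $D_t$ tend to zero in probability. Single points are boxes, so with probability tending to one, $\hat p_s,\hat p_t\ge\tau:=\frac12\min_{d,z}\bar p_d(z)>0$. On this event,
\[
F(\delta)\le-\tau\big(\max_z\delta^\top\phi(z)-\min_z\delta^\top\phi(z)\big)-\log\tau .
\]
The expression in parentheses is a norm of $\delta$, since $1$ and the entries of $\phi$ are linearly independent. Thus a maximizer exists, and $\ip{\hat p_s}{\hat w}=1$ gives $\Mhat\le1/\tau$. Lemma~\ref{lem:fit} with $v=\mathbf 1_{\{z\}}$ now yields $\hat w(z)\xrightarrow{p}\bar p_t(z)/\bar p_s(z)$ for each $z$, and so $\Mhat\xrightarrow{p}\bar M$.

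If $k'=0$, then $\bar p_d=p_d$ and $\bar M=M$. If every $\eta_s^{\max}(i)<1$, then multiplying the bounds from~\eqref{eq:eta} and averaging over $\gt$ gives $\bar p_t\le p_t\prod_{i\le k'}(1+\eta_t^{\max}(i))$ and $\bar p_s\ge p_s\prod_{i\le k'}(1-\eta_s^{\max}(i))$. Hence $\bar M\le r_*M$. \qed

\subsection{Proof of Corollary~\ref{cor:printed}}

In both cases $|\Lt-\Lbar|\le H+S$. In case (a) this follows from Lemmas~\ref{lem:hidden} and~\ref{lem:tables}. In case (b), let $n_s=n_t\to\infty$ in~\eqref{eq:printed}, using $\Mhat\xrightarrow{p}\bar M<\infty$ and its consequence $\Lhat\xrightarrow{p}\Lbar$ from~\eqref{eq:variance}. When $n_t\ge n_s/2$, the right side of~\eqref{eq:variance} is at most $\Mhat(2c_k+1)\sqrt{\Lambda/n_s}$, because $\Mhat\ge1$. The triangle inequality gives~\eqref{eq:printed}. \qed

\section{Extended Related Work}\label{app:related}

\subsection{Weighting with Noisy Proxies}

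J.~Chen et al.~\cite[Theorem~3.1]{proxy} show that weighting by the conditional probability of a hidden group has an asymptotic bias given by a mean conditional covariance. Our $\Gamma$ is that bias summed over the values of $g$, and we claim no novelty for the identity. The experiment on noisy slices in the appendix of~\cite{mandoline} already notes its extreme case, in which uninformative slices give uniform weights. Each replacement step in Lemma~\ref{lem:tables} is an elementary instance of the stability of a posterior under a change of likelihood; see~\cite{sprungk} for the general theory.

\subsection{Density Ratio Estimation}

Kim et al.~\cite{kim} and Givens et al.~\cite{givens} analyze the KLIEP parameter itself. The finite-sample bound in~\cite{givens} covers general bounded features, uses a lower bound on the curvature of the objective, and requires a minimum sample size. Liu et al.~\cite{balance} give non-asymptotic bounds for balancing to known marginals. Closest to Lemma~\ref{lem:fit} is the work of Amoukou et al.~\cite{epa}, who control target performance by moment matching when the relevant loss functions lie in, or near, the span of the features. Here $\bar m$ is arbitrary, and the product structure of~\eqref{eq:model} takes the place of the span condition. We know of no earlier correction or alternative proof of Theorem~1 of~\cite{mandoline}.

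\end{document}
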